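\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\overline{W}}
\newtheorem{mechanism}{Mechanism}

\begin{document}
\title{Efficient Cost Sharing without Deficits in Two-Sided Gross Substitutes Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Efficient Cost Sharing without Deficits}
\institute{}
\maketitle

\begin{abstract}
In two-sided cost sharing, a platform assigns buyers with private values to sellers with private costs for serving sets of buyers. Gollapudi, Kollias and Shameli gave a mechanism that is efficient, dominant strategy incentive compatible, ex-ante individually rational and ex-ante in the (approximate) core. Its budget balances only on average.

We show that the deficit can be removed at \emph{every} profile of reports, provided that costs are negative gross substitutes, types are independent, and there are at least three agents. The first three properties are kept exactly. The outcome is ex-ante in the $5$-core, and in the $3$-core when buyers outnumber sellers. The constant $3$ is optimal. Alternatively, the exact core can be kept while the deficit never exceeds $4/5$, respectively $2/3$, of the expected gains from trade. If each of the $\nu$ agents on the larger side is idle with constant probability, the core factor without deficits improves to $1+O(1/\sqrt{\nu})$, and this rate is optimal. The possibility result fails for two agents, for correlated types, and for submodular or superadditive costs.
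\end{abstract}

\section{Introduction}

A ride-sharing platform collects fares from riders and pays drivers, each of whom may carry several riders at once. It knows neither what the riders would pay nor what the trips cost the drivers. Gollapudi, Kollias and Shameli~\cite{GKS} modeled this as the \emph{two-sided cost sharing} problem, with $n$ unit-demand buyers and $m$ sellers whose types are drawn from independent priors.

Their main theorem gives a mechanism with five properties. It is efficient, that is, it maximizes the gains from trade. It is dominant strategy incentive compatible (DSIC). In expectation over the types, it is also individually rational (IR), weakly budget balanced (BB), and in the $\alpha$-core, where $\alpha$ is the integrality gap of a linear program. For negative gross substitutes (NGS) costs, which include additive costs with capacities, $\alpha=1$.

Balancing the budget in expectation leaves the platform with a large exposure. Let $W$ be the realized gains from trade and $\W$ their mean. The mechanism of~\cite{GKS} has deficit exactly
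\[ (n+m-1)(W-\W). \]
It loses money whenever the market does better than average, and the loss can be an arbitrarily large multiple of $\W$. We ask whether the platform can be guaranteed \emph{never} to lose money, without giving up efficiency, dominant strategies or ex-ante IR.

With one buyer and one seller the answer can be no. We prove that among NGS markets with independent types this is the only exception. One more agent on either side suffices, whatever the priors, and every coalition can be guaranteed a constant fraction of its expected stand-alone welfare.

\subsection{Results and Techniques}

Our guarantees use an explicit number $\beta=\beta(n,m)$, defined in~\eqref{eq:beta}. It is at most $3$, except when $n\ge2$ and $m\in\{n,n+1,n+2\}$. In those cases it is at most $3+2/(n-1)\le5$.

\begin{table}
\centering
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Costs} & \textbf{Budget at every profile} & \textbf{Efficiency} & \textbf{Core factor}\\
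\hline
NGS, from \cite{GKS} & deficit $(n+m-1)(W-\W)$ & exact & $1$\\
\hline
NGS & deficit at most $(1-1/\beta)\W$ & exact & $1$\\
NGS & no deficit & exact & $\beta$\\
NGS, idle agents & no deficit & exact & $1+9/\sqrt{\rho\nu}$\\
\hline
Constant capacity $C$ & exactly balanced & $C+1$ & $C+1$\\
Any, with demand oracles & exactly balanced & $O(\sqrt n)$ & $O(\sqrt n)$\\
\hline
\end{tabular}
\smallskip
\caption{All mechanisms are DSIC, ex-ante IR and ex-ante weakly BB. Rows 2--4 assume independent types and $n+m\ge3$. In row 4, each of the $\nu=\max\{n,m\}$ agents on the larger side is idle with probability at least $\rho$, and $\rho\nu\ge81$. The last two rows assume $m\ge2$ and are truthful in expectation.}
\end{table}

The main result is Theorem~\ref{thm:main}, which gives rows 2 and 3 and interpolates between them. Row 2 keeps every guarantee of the main theorem of~\cite{GKS} for NGS costs and adds a worst-case bound on the deficit. Row 3 removes the deficit. A three-agent market shows that neither the constant $3$ nor the interpolation can be improved over the class of markets with $n>m$. Theorem~\ref{thm:sample} gives a polynomial time version that uses two samples from the prior; its ex-ante guarantees are averaged over the samples.

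The proof bounds $W$ from above, at every profile, by a sum of terms that each ignore some agent. We call such a sum a \emph{cover}. A cover yields Groves payments without a deficit, but its error is multiplied by $n+m-1$. We therefore need expected error below $\W/(n+m-1)$ by a constant factor.

Let $\mu(N)$ and $\mu(M)$ be the total marginal contributions of the buyers and of the sellers. We write
\[ W=\bigl(W-\mu(N)\bigr)+\bigl(\mu(N)+\mu(M)-W\bigr)+\bigl(W-\mu(M)\bigr) \]
and use three covers, charging the error of each to one of the three terms. The outer terms are handled by deleting agents, as in the literature on redistribution. The middle term is the deficit of the VCG mechanism, and it needs a new cover. This cover inserts \emph{copies} of a buyer, with sampled values, into the market. Its analysis uses the fact that substitution between buyers satisfies an ultrametric inequality and hence forms a positive semidefinite kernel.

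Section~\ref{sec:approx} treats general costs. Once exact efficiency is given up, known tools combine to balance the budget exactly, with the approximation factors stated in~\cite{GKS}, as long as there are two sellers.

Two questions about NGS markets remain open. We do not know whether the factor $3$ holds for the three exceptional values of $m$. Nor do we know whether a factor $1+o(1)$ is possible in all large markets without idle agents.

\subsection{Related Work}

Efficiency is incompatible with interim IR and budget balance~\cite{MS}. One response is to approximate the gains from trade. For example, half of the optimum is achievable in additive multi-dimensional markets under Bayesian incentives~\cite{BCWWX}. Another is to keep efficiency and ask only for ex-ante IR. The AGV mechanism~\cite{AGV} then balances the budget exactly, but it is not DSIC.

The closest work on our combination of requirements is by Le, H\"am\"al\"ainen and Barilla~\cite{LHB}. For trade between two parties, they give an exact condition on the priors under which efficient, truthful, ex-ante IR trade never needs a deficit. They also recover a possibility theorem of Jagadeesan and Tordjman for partnerships with a common value distribution. Minimum deficits in trading networks under ex-post participation are studied in~\cite{Net}. Our theorem holds for all independent priors on multi-dimensional NGS types, and it protects coalitions as well as individuals. We know of no earlier result with this scope.

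Groves mechanisms~\cite{Groves} without deficits are the subject of the redistribution literature~\cite{Bailey,Cavallo,GC,Moulin}, and covers restate its non-deficit constraint. Our pair cover comes from the Bailey--Cavallo rebate, and Lemma~\ref{lem:pair} is essentially Guo's bound for one-sided gross substitutes auctions~\cite{Guo}. Moulin~\cite{Moulin} obtained an inverse square root loss for auctions of identical objects. The tree structure of substitution appears in~\cite{HM}. The link between an extra copy of a good and its lowest competitive price appears in~\cite{Leonard,GS}. Our lower bounds use the uniqueness of Groves payments~\cite{Holm} and the alternating sums of Walker~\cite{Walker}. Letting an excluded agent absorb the imbalance, as in Section~\ref{sec:approx}, goes back to~\cite{GL,Faltings}; see also~\cite{NS}.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{GKS}. The set of agents is $A=N\cup M$, with $n$ buyers in $N$ and $m$ sellers in $M$. Throughout,
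\[ \ell=n+m-1. \]
Buyer $i$ has value $v_{ij}\in[0,1]$ for service by seller $j$. Seller $j$ has cost $c_j(S)\ge0$ for serving $S\subseteq N$, with $c_j(\emptyset)=0$. A seller may have a public capacity, in which case larger sets have cost $\infty$. An assignment gives disjoint sets $S_j$ to the sellers. Its welfare, or gains from trade, is $\sum_jV_j(S_j)$, where $V_j(S)=\sum_{i\in S}v_{ij}-c_j(S)$. Buyers pay prices $p_i$, sellers receive wages $w_j$, and utilities $u_a$ are quasilinear. As in~\cite{GKS}, payments may have either sign.

For a type profile $t$, let $W(T;t)$ be the optimal welfare of the coalition $T\subseteq A$, and let $W(t)=W(A;t)$. We often omit $t$. We write $W_{-a}$ and $W_{-aa'}$ for the optimal welfare without the indicated agents. Put $\mu_a=W-W_{-a}$ and $\mu(T)=\sum_{a\in T}\mu_a$. Unless stated otherwise, types are drawn from independent discrete priors. We assume $\W=\E[W(t)]>0$. An agent may report any type in the class under consideration, inside or outside the support of her prior.

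\paragraph{\textbf{Efficiency}}
A mechanism is \emph{efficient} if it always attains $W(t)$. It is \emph{$\gamma$-efficient} if its expected welfare at each $t$ is at least $W(t)/\gamma$.

\paragraph{\textbf{Budget balance}}
The \emph{balance} is $\sum_ip_i-\sum_jw_j$, and the \emph{deficit} is its negative. A mechanism is \emph{ex-ante weakly BB} if the expected balance is nonnegative. It is \emph{ex-post weakly BB} if the balance is nonnegative for all reports and all random choices. It is \emph{ex-post strongly BB} if the balance is always zero.

\paragraph{\textbf{Incentive compatibility}}
A mechanism is \emph{DSIC} if a truthful report maximizes an agent's utility whatever the others report. In Section~\ref{sec:approx}, as in the corresponding section of~\cite{GKS}, this utility is an expectation over a lottery of assignments.

\paragraph{\textbf{Individual rationality and the core}}
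A mechanism is \emph{ex-ante IR} if $\E[u_a]\ge0$ for all $a$. It is \emph{ex-ante in the $\alpha$-core} if
\[ \alpha\sum_{a\in T}\E[u_a]\ge\E[W(T;t)]\qquad\text{for all }T\subseteq A. \]
This includes $T=A$, so any money the platform keeps counts against $\alpha$.

\paragraph{\textbf{Core utilities}}
Consider the following program, with one variable for each seller $j$ and each nonempty set $S$ within her capacity:
\[ \max_{x\ge0}\ \sum_{j,S}x_{jS}V_j(S)\quad\text{s.t.}\quad \sum_Sx_{jS}\le1\ \ \forall j,\qquad \sum_j\sum_{S\ni i}x_{jS}\le1\ \ \forall i. \]
Let $L(t)$ be its value. The dual minimizes $\sum_ay_a$ over $y\ge0$, subject to $y_j+\sum_{i\in S}y_i\ge V_j(S)$. Fix an optimal dual solution $y^*(t)$. Summing the dual constraints over an optimal assignment for $T$ gives $\sum_{a\in T}y^*_a(t)\ge W(T;t)$. Following~\cite{GKS}, let $y(t)=y^*(t)W(t)/L(t)$, or $0$ if $L(t)=0$. If $\alpha$ bounds the integrality gap, then
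\begin{equation}\label{eq:core}
y(t)\ge0,\qquad\sum_{a\in A}y_a(t)=W(t),\qquad\alpha\sum_{a\in T}y_a(t)\ge W(T;t).
\end{equation}

\paragraph{\textbf{Negative gross substitutes}}
A set function $f$ with values in $\mathbb R\cup\{-\infty\}$ is \emph{M$^\natural$-concave} if, for all $X,Y$ and $e\in X\setminus Y$,
\begin{multline}\label{eq:exchange}
f(X)+f(Y)\le\max\Bigl\{f(X-e)+f(Y+e),\\ \max_{e'\in Y\setminus X}\bigl[f(X-e+e')+f(Y+e-e')\bigr]\Bigr\}.
\end{multline}
This is the exchange form of the gross substitutes condition~\cite{FY}. A cost $c$ is \emph{NGS} if $-c$ is M$^\natural$-concave. We use three standard facts.
\begin{description}
\item[(F1)] M$^\natural$-concavity is preserved by adding an additive function, by imposing a capacity, and by the convolution $X\mapsto\max_{Y\subseteq X}[f(Y)+f'(X\setminus Y)]$. The convolution of any number of such functions, each finite at $\emptyset$, can be evaluated in polynomial time from value oracles~\cite{Murota,PL}.
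\item[(F2)] With monotone gross substitutes valuations, optimal welfare is a submodular function of the set of bidders~\cite{AM,GS}. Apply this to the valuations $S\mapsto\max_{S'\subseteq S}V_j(S')$, which are gross substitutes by (F1). It follows that welfare in an NGS market is submodular in the set of sellers.
\item[(F3)] In an NGS market $L(t)=W(t)$, so $\alpha=1$, and $y(t)$ can be computed in polynomial time from value oracles~\cite{KC,PL,GKS}.
\end{description}
We will repeatedly use that a submodular $f$ satisfies
\begin{equation}\label{eq:marg}
\sum_{e\in Y}\bigl(f(X)-f(X-e)\bigr)\le f(X)-f(X\setminus Y)\qquad\text{for }Y\subseteq X.
\end{equation}

The next proposition marks the limits of what efficient mechanisms can do. It applies also to randomized mechanisms that are truthful in expectation. Its proof is in the appendix.

\begin{proposition}\label{prop:lower}
Let $U$ denote the total expected utility of the agents in an efficient DSIC mechanism whose deficit never exceeds $d$.
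\begin{enumerate}
\item[(a)] In some NGS market with $n=2$ and $m=1$, every such mechanism has $U\le\W/3+d$.
\item[(b)] For every $n$ there is an NGS market with $m=n$, in which each agent is idle with probability $1/2$, where every such mechanism has $U\le(1-\frac1{2\sqrt n})\W+d$. A buyer is \emph{idle} if all her values are $0$, and a seller is \emph{idle} if $c_j(S)\ge|S|$ for all $S$.
\item[(c)] Each of the following classes contains a market where $d=0$ forces $U<0$: one buyer and one seller; one submodular seller and any $n\ge2$; one superadditive seller and any large odd $n$; NGS markets with three agents and correlated types.
\end{enumerate}
\end{proposition}

\section{Efficient Mechanism}\label{sec:efficient}

A \emph{cover} is a family of bounded functions $g_a(t_{-a})$, one for each agent $a$ and independent of her report, such that
\[ G(t):=\sum_{a\in A}g_a(t_{-a})\ge W(t)\qquad\text{for every profile of reports }t. \]
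Its \emph{excess} is $R(t)=\ell\,(G(t)-W(t))\ge0$, and its \emph{cost} is $H=\E[R(t)]$.

A \emph{sampled cover} depends also on an independent profile $s$ drawn from the prior, and is a cover for each fixed $s$. Its cost is averaged over $s$. Averaging the functions $g_a$ over $s$ turns it into an ordinary cover with the same cost. We construct covers in Section~\ref{sec:covers}.

\begin{mechanism}\label{mech:one}
The parameters are a cover and a permitted deficit $d\ge0$.
\begin{itemize}
\item Allocation rule: Choose an optimal assignment $(S_j)$ for the reports $t$.
\item Pre-processing: Let $\theta=\min\{1,(\W-H+d)/\W\}$. For each agent compute the constant
\[ \pi_a=\theta\,\E[y_a]-\W+\ell\,\E[g_a], \]
and put $h_a(t_{-a})=\ell\,g_a(t_{-a})-\pi_a$.
\item Buyer prices: $p_i=h_i(t_{-i})-W(t)+v_i$, where $v_i$ is the reported value of $i$ for her assigned seller, or $0$ if she is unserved.
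\item Seller wages: $w_j=W(t)+c_j(S_j)-h_j(t_{-j})$.
\end{itemize}
\end{mechanism}

For $n\ge2$ define
\begin{equation}\label{eq:beta}
\kappa=\frac{m(m-1)}{\min\{m,n+1\}},\qquad K=2n-1+\kappa,\qquad\beta(n,m)=\frac K{K-\ell}.
\end{equation}
For $n=1$ and $m\ge2$, let $\beta(1,m)=\beta(m,1)$.

If $n\ge2$ and $m\le n+1$, then $\beta=2+m/(n-1)$. If $n\ge2$ and $m=n+1+e$ with $e\ge1$, then $\kappa\ge n+2e$, so $\beta\le3+(2-e)/(n-1+e)$. These two formulas give the bounds on $\beta$ stated in the introduction.

\begin{theorem}\label{thm:main}
For arbitrary costs, if $\theta>0$, then Mechanism~\ref{mech:one} is efficient, DSIC, ex-ante weakly BB, ex-ante IR and ex-ante in the $(\alpha/\theta)$-core. Its deficit is at most $d$ at every profile of reports.

In an NGS market with independent types and $n+m\ge3$, the cover can be chosen so that $\theta\ge\min\{1,\,1/\beta+d/\W\}$ for every $d\ge0$. In particular:
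\begin{enumerate}
\item[(i)] for $d=0$, the mechanism is ex-post weakly BB and ex-ante in the $\beta$-core;
\item[(ii)] for $d=(1-1/\beta)\W$, it is ex-ante in the exact core.
\end{enumerate}
\end{theorem}

\begin{proof}
The utility of agent $a$ is the welfare of the chosen assignment, evaluated with her true type and the reports of the others, minus $h_a(t_{-a})$. A truthful report maximizes the first term and does not affect the second. So the mechanism is DSIC and efficient, and $u_a=W(t)-h_a(t_{-a})$.

Next we compute the balance. Since $\ell\,\E[G]=\ell\,\W+H$, we have
\[ \sum_a\pi_a=\theta\W-(\ell+1)\W+\ell\,\W+H=H-(1-\theta)\W=\min\{H,d\}. \]
Therefore
\begin{equation}\label{eq:balance}
\sum_ip_i-\sum_jw_j=\sum_ah_a(t_{-a})-\ell\,W(t)=R(t)-\sum_a\pi_a.
\end{equation}
This is at least $-d$ at every profile, and its mean is $H-\min\{H,d\}\ge0$.

The expected utility of $a$ is $\W-\ell\,\E[g_a]+\pi_a=\theta\,\E[y_a]$. Taking expectations in~\eqref{eq:core} gives ex-ante IR and the $(\alpha/\theta)$-core.

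For NGS markets, $\alpha=1$ by (F3), and Theorem~\ref{thm:cover} below supplies a cover with $H\le(1-1/\beta)\W$. The bound on $\theta$ follows.
\qed
\end{proof}

When $n>m$, the agents thus receive at least $\min\{\W,\W/3+d\}$ in total. This matches Proposition~\ref{prop:lower}(a) for every $d\le2\W/3$.

The expectations in Mechanism~\ref{mech:one} may be hard to compute. We can avoid them by using random constants whose sum is controlled for every draw.

\begin{mechanism}\label{mech:two}
Proceed as in Mechanism~\ref{mech:one}, with the following pre-processing. Draw two independent profiles $s,r$ from the prior. Use $s$ for the sampled cover of Theorem~\ref{thm:cover}, and set
\begin{align*}
\varphi_a&=\frac{y_a(r)}\beta+\frac{(1-1/\beta)W(r)-R(r)}{n+m},\\
\pi_a&=\varphi_a-W(r)+\ell\,g_a(r_{-a}),\qquad h_a(t_{-a})=\ell\,g_a(t_{-a})-\pi_a.
\end{align*}
\end{mechanism}

\begin{theorem}\label{thm:sample}
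In an NGS market with independent types and $n+m\ge3$, Mechanism~\ref{mech:two} runs in polynomial time given value oracles for the costs. For every $s$ and $r$ it is efficient, DSIC and ex-post weakly BB. With expectations taken over the types and the two samples, it is ex-ante IR and ex-ante in the $\beta$-core.
\end{theorem}

\begin{proof}
The running time follows from (F1), (F3) and Theorem~\ref{thm:cover}. Efficiency and DSIC hold as before.

We have $\sum_a\varphi_a=W(r)-R(r)=\sum_a\bigl(W(r)-\ell\,g_a(r_{-a})\bigr)$. Hence $\sum_a\pi_a=0$, and by~\eqref{eq:balance} the balance is $R(t)\ge0$.

The pairs $(t,s)$ and $(r,s)$ have the same distribution, so
\[ \E[u_a]=\E[\varphi_a]=\frac{\E[y_a]}\beta+\frac{(1-1/\beta)\W-H}{n+m}\ge\frac{\E[y_a]}\beta. \]
Now apply~\eqref{eq:core} with $\alpha=1$.
\qed
\end{proof}

Taking $\varphi_a=y_a(r)$ instead gives the exact ex-ante core and balance $R(t)-R(r)$, which has mean zero. The deficit is then at most $R(r)$. This bound is known before the agents report, and its mean is at most $(1-1/\beta)\W$.

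\subsection{Cover Construction Algorithms}\label{sec:covers}

In this section all costs are NGS. To specify a cover, it suffices to write $G$ as a sum of terms that each ignore the report of some agent. A convex combination of covers is a cover.

\subsubsection{Markets with Copies}
Fix the reports of the sellers. A \emph{bid} consists of a name $i\in N$ and a vector of values in $[0,1]^M$. For a finite multiset $X$ of bids, let $\Omega(X)$ be the optimal welfare under the following rules. Each bid goes to at most one seller. No seller receives two bids with the same name. A seller incurs her cost for the set of names she receives. Two bids with the same name may be served by different sellers. These markets are used only to compute payments.

If $B=\{b_1,\dots,b_n\}$ is the set of reported bids, then $\Omega(B)=W$ and $\Omega(B-b_i)=W_{-i}$. For a fixed multiset $Q$, measure the substitution between two bids by
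\[ I(b,b')=\Omega(Q+b)+\Omega(Q+b')-\Omega(Q)-\Omega(Q+b+b'). \]
The expression $I(b,b)$ refers to two copies of $b$.

\begin{lemma}\label{lem:ultra}
The function $\Omega$ is monotone, submodular and computable in polynomial time. For every $Q$ and all bids $b,b',z$,
\begin{equation}\label{eq:ultra}
I(b,b')\ge\min\{I(b,z),I(b',z)\}\qquad\text{and}\qquad I(z,z)\ge I(b,z)\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Take any finite ground set of bids, treating copies as distinct elements. Let $f_j(X)$ be minus the cost of seller $j$ for the names in $X$ if these names are distinct, and $-\infty$ otherwise.

We check~\eqref{eq:exchange} for $f_j$. Let $f_j(X)$ and $f_j(Y)$ be finite, and let $e\in X\setminus Y$. If $Y$ contains a bid with the name of $e$, that bid is not in $X$, and swapping it with $e$ changes neither value. Otherwise, apply~\eqref{eq:exchange} for $-c_j$ to the two sets of names, and move the corresponding bids.

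Add to $f_j$ the values of the bids for seller $j$. Then $\Omega$ is the convolution of these $m$ functions and the zero function, which collects the unserved bids. By (F1), $\Omega$ is M$^\natural$-concave and computable in polynomial time. It is finite and monotone because bids may be left unserved.

Applying~\eqref{eq:exchange} with $X=Q+b+b'$ and $Y=Q$ gives $I\ge0$, which is submodularity. Applying it with $X=Q+b+b'$, $Y=Q+z$ and $e=b$ gives
\begin{multline*}
\Omega(Q+b+b')+\Omega(Q+z)\\
\le\max\{\Omega(Q+b')+\Omega(Q+b+z),\ \Omega(Q+b'+z)+\Omega(Q+b)\}.
\end{multline*}
This is the first inequality in~\eqref{eq:ultra}. Using it for two copies of $z$, with $b$ as the third bid, gives $I(z,z)\ge I(b,z)$.
\qed
\end{proof}

\subsubsection{The Copy Cover}
Let $n\ge2$, and let $z_i$ be the bid of buyer $i$ in the sample $s$. For distinct buyers $i,i'$, put $Q=B-b_i-b_{i'}$ and
\[ G_{ii'}=\Omega(Q+b_i+z_i)+\Omega(Q+b_{i'}+z_i)-\Omega(Q+z_i+z_i). \]
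The first term ignores the report of $i'$, and the other two ignore the report of $i$. Let $G_{\rm copy}$ be the average of $G_{ii'}$ over all ordered pairs.

\begin{lemma}\label{lem:copy}
$G_{\rm copy}$ is a sampled cover. If types are independent, then
\[ n\,\E[G_{\rm copy}-W]\le\E[\mu(N)+\mu(M)-W]. \]
\end{lemma}

\begin{proof}
Fix $i\ne i'$ and write $b,b',z,z'$ for $b_i,b_{i'},z_i,z_{i'}$. Expanding the definition of $I$ gives
\begin{equation}\label{eq:error}
G_{ii'}-W=I(b,b')+I(z,z)-I(b,z)-I(b',z).
\end{equation}
By~\eqref{eq:ultra}, $I(b,b')$ is at least the smaller of the two subtracted terms, and $I(z,z)$ is at least the larger. So $G_{ii'}\ge W$ for all reports and all samples.

To bound the error, condition on the types of all agents other than $i$ and $i'$. This fixes the function $I$. The bids $b,z,b',z'$ are independent, $z$ is distributed as $b$, and $z'$ is distributed as $b'$. Hence $\E[I(b',z)]=\E[I(b,b')]$ and $\E[I(z,z)]=\E[I(b,b)]$. Adding~\eqref{eq:error} for the two orders of the pair gives
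\begin{equation}\label{eq:twoorders}
\E[G_{ii'}+G_{i'i}-2W]=\E\bigl[I(b,b)+I(b',b')-I(b,z)-I(b',z')\bigr].
\end{equation}

We claim that
\begin{equation}\label{eq:psd}
\E[I(b,z)]+\E[I(b',z')]\ge2\,\E[I(b,b')].
\end{equation}
Fix $\tau\ge0$. By~\eqref{eq:ultra}, the relation $I(\cdot,\cdot)>\tau$ is an equivalence relation on the bids that are related to themselves, and no other bid is related to anything. Let $q_k$ and $q'_k$ be the probabilities that $b$ and $b'$ lie in its $k$th class. Then
\begin{multline*}
\Pr[I(b,z)>\tau]+\Pr[I(b',z')>\tau]-2\Pr[I(b,b')>\tau]\\=\sum_k(q_k-q'_k)^2\ge0.
\end{multline*}
Since $I\ge0$, integrating over $\tau$ proves~\eqref{eq:psd}.

Let $\lambda_i=\Omega(B+b_i)-\Omega(B)\ge0$ be the marginal value of an extra copy of buyer $i$. By the definition of $I$ and submodularity,
\[ I(b,b)-I(b,b')=\mu_i-\bigl(\Omega(Q+b+b)-\Omega(Q+b)\bigr)\le\mu_i-\lambda_i. \]
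The same holds for $i'$. Together with~\eqref{eq:twoorders} and~\eqref{eq:psd}, this gives
\[ \E[G_{ii'}+G_{i'i}-2W]\le\E[\mu_i-\lambda_i]+\E[\mu_{i'}-\lambda_{i'}]. \]
Remove the conditioning, sum over unordered pairs, and divide by $n-1$. We obtain
\[ n\,\E[G_{\rm copy}-W]\le\E\Bigl[\mu(N)-\sum_i\lambda_i\Bigr]. \]

It remains to show that $\sum_i\lambda_i\ge W-\mu(M)$ at every profile. Let $(S_j)$ be an optimal assignment. Fix $j$ and add one copy of each buyer in $S_j$. By submodularity, the new market has welfare at most $W+\sum_{i\in S_j}\lambda_i$. It has welfare at least $V_j(S_j)+W_{-j}$, because $j$ can serve the copies while the other sellers serve the original buyers. Therefore
\[ \sum_{i\in S_j}\lambda_i\ge V_j(S_j)-\mu_j. \]
The sets $S_j$ are disjoint and $\lambda\ge0$, so summing over $j$ finishes the proof.
\qed
\end{proof}

\subsubsection{The Pair Cover}
Let $D$ be one side of the market, $N$ or $M$, with $|D|\ge2$. Let $G_D$ be the average of $W_{-a}+W_{-a'}-W_{-aa'}$ over ordered pairs of distinct agents of $D$. Its error $G_D-W$ is the average of
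\[ J_{aa'}=W_{-a}+W_{-a'}-W_{-aa'}-W. \]
These numbers are nonnegative, by Lemma~\ref{lem:ultra} for buyers and by (F2) for sellers. So $G_D$ is a cover. The next bound is essentially due to Guo~\cite{Guo}; we prove it in the form we need.

\begin{lemma}\label{lem:pair}
If $m\ge2$, then $\kappa\,(G_M-W)\le W-\mu(M)$ at every profile.
\end{lemma}

\begin{proof}
We must show that the sum of $J_{jj'}$ over ordered pairs of sellers is at most $\min\{m,n+1\}\,(W-\mu(M))$. For a fixed $j$, inequality~\eqref{eq:marg} in the market without $j$ gives
\begin{equation}\label{eq:row}
\sum_{j'\ne j}J_{jj'}=\sum_{j'\ne j}(W_{-j}-W_{-jj'})-\mu(M)+\mu_j\le W-\mu(M).
\end{equation}
Summing over $j$ gives the bound with factor $m$.

Now fix an optimal assignment $(S_j)$, and let $F$ be the set of sellers who serve nobody in it. At most $n$ sellers lie outside $F$. By~\eqref{eq:row}, the pairs whose first member is outside $F$ contribute at most $n(W-\mu(M))$. Pairs inside $F$ contribute $0$.

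For the remaining pairs, note that $\mu_j=0$ for $j\in F$. So for $j'\notin F$, inequality~\eqref{eq:marg} gives
\begin{align*}
\sum_{j\in F}J_{jj'}=\sum_{j\in F}(W_{-j'}-W_{-jj'})&\le W_{-j'}-W\bigl(A\setminus(F+j');t\bigr)\\
&\le W_{-j'}-\bigl(W-V_{j'}(S_{j'})\bigr)=V_{j'}(S_{j'})-\mu_{j'}.
\end{align*}
The right side sums over $j'\notin F$ to $W-\mu(M)$. This gives the factor $n+1$.
\qed
\end{proof}

\begin{theorem}\label{thm:cover}
Every NGS market with independent types and $n+m\ge3$ has a sampled cover, computable in polynomial time, with $H\le(1-1/\beta)\W$.
\end{theorem}

\begin{proof}
First let $n\ge2$. Put $G_{\rm del}=\frac1{n-1}\sum_{i\in N}W_{-i}$. Then
\[ (n-1)(G_{\rm del}-W)=W-\mu(N), \]
which is nonnegative by Lemma~\ref{lem:ultra} and~\eqref{eq:marg}. So $G_{\rm del}$ is a cover. Take the convex combination
\[ G=\frac{(n-1)\,G_{\rm del}+n\,G_{\rm copy}+\kappa\,G_M}{K}. \]
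If $m=1$, the last term is omitted; in that case $\kappa=0$ and $W-\mu(M)=0$. By Lemmas~\ref{lem:copy} and~\ref{lem:pair},
\begin{align*}
K\,\E[G-W]&\le\E[W-\mu(N)]+\E[\mu(N)+\mu(M)-W]+\E[W-\mu(M)]\\&=\W.
\end{align*}
Hence $H\le\ell\,\W/K=(1-1/\beta)\W$. Evaluating the cover takes $O(n^2+m^2)$ welfare computations.

Now let $n=1$ and $m\ge2$. Here $W=\max_j\omega_j$, where $\omega_j=\max\{0,v_{1j}-c_j(\{1\})\}$. This is the welfare of an auxiliary market with $m$ buyers of values $\omega_j$ and one seller of capacity one and cost zero. Obtain sampled values for that market from the reported type of the buyer and the sampled costs. Conditional on the type of the buyer, the true and sampled value vectors are independent draws from one product distribution.

Apply the first case to the auxiliary market. Each term of its cover ignores some $\omega_j$, and hence ignores the report of seller $j$. The value of $\ell$ is the same in both markets. Averaging over the type of the buyer gives the bound with $\beta(m,1)$.
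\qed
\end{proof}

\subsection{Large Markets with Idle Agents}

On a service platform, each user has some chance of not wanting to trade at a given time. This uncertainty alone makes the pair cover nearly free. The distributions of the non-idle types remain arbitrary.

\begin{theorem}\label{thm:large}
Consider an NGS market with independent types. Suppose each of the $\nu=\max\{n,m\}$ agents on the larger side $D$ is idle with probability at least $\rho$, where $\rho\nu\ge81$. Then Theorems~\ref{thm:main} and~\ref{thm:sample} hold with the cover $G_D$ and with $\beta$ replaced by $1+9/\sqrt{\rho\nu}$.
\end{theorem}

\begin{proof}
NGS costs are nondecreasing, since~\eqref{eq:exchange} with $Y=\emptyset$ gives $c(S+i)\ge c(S)+c(\{i\})$ for $i\notin S$. So making an agent idle has the same effect on welfare as deleting her.

Generate the type of each $a\in D$ in two independent steps. First draw a type from a residual distribution, and then replace it by an idle type with probability exactly $\rho$. Condition on all residual draws and on the other side of the market. Let $X\subseteq D$ be the random set of agents who are not replaced, and let $f(X)$ be the resulting welfare. The function $f$ is monotone and submodular, and $f(\emptyset)=0$.

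Put $\Phi(X)=\sum_{a\in X}(f(X)-f(X-a))$. By~\eqref{eq:marg}, $0\le\Phi\le f$. For each $a\in D$,
\[ \sum_{a'\ne a}J_{aa'}=\Phi(X-a)-\Phi(X)+f(X)-f(X-a). \]
Summing over $a$ gives $\nu(\nu-1)(G_D-W)=\sum_a\Phi(X-a)-(\nu-1)\Phi(X)$.

By independence, $\E[\Phi(X-a)]=\E[\Phi(X)\mathbf 1_{a\notin X}]/\rho$. Let $Z=|D\setminus X|/\rho-\nu$ and $Z^+=\max\{Z,0\}$. Then
\begin{align*}
\nu(\nu-1)\,\E[G_D-W]&=\E[\Phi(X)(1+Z)]\\
&\le\E[f(X)(1+Z^+)]\le\E[f(X)]\,(1+\E[Z^+]).
\end{align*}
The last step is Harris's inequality: $f$ is increasing and $Z^+$ is decreasing in the independent indicators of $X$. The variable $Z$ has mean zero and variance at most $\nu/\rho$, so $\E[Z^+]\le\frac12\sqrt{\nu/\rho}$.

Remove the conditioning and use $\ell\le2\nu-1\le3(\nu-1)$. This gives
\[ H\le\frac3\nu\Bigl(1+\frac12\sqrt{\nu/\rho}\Bigr)\W\le\eta\,\W,\qquad\text{where }\eta=\frac9{2\sqrt{\rho\nu}}\le\frac12. \]
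Since $\eta\le1-1/(1+2\eta)$ for $\eta\le1/2$, the proofs of Theorems~\ref{thm:main} and~\ref{thm:sample} apply with $1+2\eta$ in place of $\beta$.
\qed
\end{proof}

By Proposition~\ref{prop:lower}(b), the rate $1/\sqrt\nu$ cannot be improved, even for $\rho=1/2$.

\section{Approximately Efficient Mechanism}\label{sec:approx}

Proposition~\ref{prop:lower}(c) rules out an analogue of Theorem~\ref{thm:main}(i) for general costs. For those costs the polynomial time mechanisms of~\cite{GKS} are only approximately efficient. We show that their factors are compatible with ex-post strong budget balance when $m\ge2$. The construction combines an excluded agent~\cite{GL,Faltings}, the rounding framework of~\cite{LS}, and the constants of Mechanism~\ref{mech:two}.

A \emph{$\gamma$-rounding} takes a basic feasible solution $x$ of the program in Section~\ref{sec:prelim}. In polynomial time, it outputs a lottery over assignments in which seller $j$ receives each nonempty set $S$ with probability exactly $x_{jS}/\gamma$. Lavi and Swamy~\cite{LS} give one with $\gamma=O(\sqrt n)$. If all capacities are at most $C$, the result of Parekh and Pritchard~\cite[Theorem~2]{PP} gives one with $\gamma=C$. These statements concern only the constraints, so $V_j$ need not be monotone. With a single seller, $x$ is already a lottery and $\gamma=1$.

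\begin{mechanism}\label{mech:three}
Fix $m'\in\{1,m-1\}$ and a $\gamma$-rounding for $m'$ sellers. Let $\Gamma=\gamma m/m'$.
\begin{itemize}
\item Allocation rule: Choose a uniformly random set $M'$ of $m'$ sellers, and let $j_0$ be the first seller outside it. Solve the program restricted to $M'$ and round the solution. Let $\Lambda(t)$ be the expected welfare of this lottery, that is, the restricted optimum divided by $\gamma$.
\item Pre-processing: Draw one profile $r$ from the prior. For all $a\in A$ let
\[ \varphi_a=\frac{y^*_a(r)}\Gamma+\frac{\Lambda(r)-L(r)/\Gamma}{n+m}. \]
\item Prices and wages: Each agent $a\ne j_0$ receives $\varphi_a-\Lambda(r)$, plus the expected reported values minus costs of all other agents under the lottery. Seller $j_0$ pays the sum of these transfers.
\end{itemize}
\end{mechanism}

\begin{theorem}\label{thm:approx}
For $m\ge2$, Mechanism~\ref{mech:three} is $\Gamma$-efficient, DSIC in expectation over the lottery, and ex-post strongly BB. With expectations taken also over its sample and random choices, it is ex-ante IR and ex-ante in the $\Gamma$-core. It can be run in polynomial time with $\Gamma\le C+1$ for constant capacities $C$, and with $\Gamma=O(\sqrt n)$ for arbitrary costs given demand oracles.
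\end{theorem}

\begin{proof}
The transfers sum to zero by construction. The report of $j_0$ is ignored. The expected utility of any other agent is a constant plus $1/\gamma$ times the objective of the restricted program, evaluated with her true type. A truthful report maximizes it.

Restricting an optimal solution of the full program to $M'$ shows that $\E_{M'}[\Lambda(t)]\ge L(t)/\Gamma$ for every $t$. So the mechanism is $\Gamma$-efficient.

Averaged over the lottery, $u_a=\varphi_a+\Lambda(t)-\Lambda(r)$ for $a\ne j_0$. The utilities sum to $\Lambda(t)$ and the $\varphi_a$ sum to $\Lambda(r)$. Hence $u_{j_0}=\varphi_{j_0}-(\ell-1)(\Lambda(t)-\Lambda(r))$. Every agent therefore has $\E[u_a]=\E[\varphi_a]\ge\E[y^*_a]/\Gamma$. Dual feasibility gives IR and the core property.

The program has polynomial size when $C$ is constant. Otherwise a demand oracle, which maximizes $V_j(S)-\sum_{i\in S}y_i$, separates its dual. The choice $m'=1$ gives $\Gamma=m$, and $m'=m-1$ gives $\Gamma=\gamma m/(m-1)\le2\gamma$. Finally, $\min\{m,\,Cm/(m-1)\}\le C+1$.
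\qed
\end{proof}

\appendix
\section{Deferred Proofs}

\subsection{Proof of Proposition~\ref{prop:lower}}

In each example, agent $a$ has a parameter $\xi_a$, and her value or cost for any assignment is affine in it. Every $\xi_a\in[0,1]$ is an admissible report, and the prior is supported on $\xi_a\in\{0,1\}$. Buyer $i$ has value $\xi_i$ for every seller. A \emph{unit seller} $j$ has capacity one and cost $1-\xi_j$ for any single buyer, which is an NGS cost.

\paragraph{A general bound.}
Fix the reports of all agents but $a$, and let $u(\xi)$ be her expected utility when her type and report are both $\xi$. Let $q(\xi)$ be the expected slope of her value, or of minus her cost, for the assignment chosen at report $\xi$. DSIC and efficiency give, respectively,
\[ u(\xi')\ge u(\xi)+q(\xi)(\xi'-\xi),\qquad W(\xi')\ge W(\xi)+q(\xi)(\xi'-\xi) \]
for all $\xi,\xi'\in[0,1]$. Hence $q$ is monotone, and both $u(1)-u(0)$ and $W(1)-W(0)$ equal $\int_0^1q$. So on $\{0,1\}^A$ we have $u_a=W-h_a(\xi_{-a})$ for some function $h_a$.

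The bound on the deficit says that $\sum_ah_a\ge\ell\,W-d$ at every profile. Let $P'$ be any distribution on $\{0,1\}^A$ that agrees with the prior on every set of $n+m-1$ agents. Each $h_a$ has the same mean under $P'$ as under the prior. Therefore
\begin{equation}\label{eq:lower}
U=(\ell+1)\W-\sum_a\E_{P'}[h_a]\le\W-\ell\,\bigl(\E_{P'}[W]-\W\bigr)+d.
\end{equation}
For the uniform prior, we may take $P'$ uniform on either parity class of $\{0,1\}^A$. Choosing the better class gives
\begin{equation}\label{eq:parity}
U\le\W-\ell\Delta+d,\qquad\text{where }\Delta=\Bigl|\E\bigl[(-1)^{\sum_a\xi_a}\,W\bigr]\Bigr|.
\end{equation}

\paragraph{Part (a).}
Take two buyers, one unit seller $j$, and the uniform prior. Then $W=\xi_j\max\{\xi_1,\xi_2\}$ and $\W=3/8$. The mean of $W$ on the even class is $1/2$. By~\eqref{eq:lower}, $U\le3/8-2/8+d=\W/3+d$.

\paragraph{Part (b).}
Take $n$ buyers, $n$ unit sellers, and the uniform prior. An agent with parameter $0$ is idle. Let $X$ and $Y$ count the buyers and the sellers with parameter $1$. Put $Z=X+n-Y$, which is binomial with $2n$ trials. Then $W=\min\{X,Y\}=X-(Z-n)^+$.

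The term $X$ contributes nothing to $\Delta$, since it does not depend on the sellers. The second forward difference of $(z-n)^+$ is the indicator of $z=n-1$. Hence
\[ \Delta=4^{-n}\Bigl|\sum_z(-1)^z\binom{2n}z(z-n)^+\Bigr|=4^{-n}\binom{2n-2}{n-1}. \]
Since $\W\le n/2$ and $\ell=2n-1$, we get $\ell\Delta/\W\ge4^{-n}\binom{2n}n\ge1/(2\sqrt n)$. Now apply~\eqref{eq:parity}.

\paragraph{Part (c).}
Let $d=0$. We treat the four classes in turn.

\emph{One buyer and one seller.} Take a unit seller, and let each parameter equal $1$ independently with probability $1/3$. Then $\W=1/9$. Let $P'$ make the two parameters equal, so that $\E_{P'}[W]=1/3$. By~\eqref{eq:lower}, $U\le-1/9$.

\emph{One submodular seller.} Let every nonempty set cost $n-\xi_j$, and use the uniform prior. Then $W=\prod_a\xi_a$, so $\Delta=\W$. By~\eqref{eq:parity}, $U\le(1-n)\W<0$.

\emph{One superadditive seller.} Let $n=2k+1$ and $f(S)=\mathbf 1_{|S|\ge1}+\mathbf 1_{|S|\ge k+1}$. This function is subadditive, because it takes values in $\{1,2\}$ on nonempty sets. So $c_j(S)=|S|-\xi_jf(S)/2$ is nonnegative and superadditive. Use the uniform prior, and let $X$ be the set of buyers with value $1$. Any set not contained in $X$ has nonpositive surplus, so $W=\xi_jf(X)/2\le1$. The identity $\sum_{z\ge e}(-1)^z\binom nz=(-1)^e\binom{n-1}{e-1}$ gives
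\[ \Delta\ge2^{-(n+2)}\Bigl(\binom{2k}k-1\Bigr). \]
The right side has order $1/\sqrt n$, so $\ell\Delta=n\Delta>1\ge\W$ for large $n$. Then $U<0$ by~\eqref{eq:parity}.

\emph{Correlated types.} Take the market of part (a) with the prior uniform on the odd class, so that $\W=1/4$. Let $P'$ be uniform on the even class. By~\eqref{eq:lower}, $U\le1/4-2(1/2-1/4)<0$.
\qed

\end{document}
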